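# Inference of full-length isoform frequencies from local reads in smoothed probabilistic splice graphs of unknown structure

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** A probabilistic splice graph (PSG) converts short RNA-Seq reads into full-length isoform frequencies, provided that its structure, which encodes the dependencies between splicing events, is known. We ask whether those dependencies can be learned from the reads themselves.

**Results:** We consider a gene with $n$ segments and an arbitrary, unknown PSG of width $w$. Its weights are drawn from a Dirichlet prior with polynomially bounded pseudocounts, or are perturbed by inverse-polynomial noise. From error-free, unbiased reads, we estimate the whole isoform distribution with time and coverage $(nw/\varepsilon)^{O(\log w)}$. With high probability, single-end reads spanning $2\ell+1$ segments give total variation error at most $\varepsilon+120nwf_\ell$, if all isoforms share their first segment. Here $f_\ell$ is the largest frequency of a splicing pattern on $\ell$ consecutive segments. Idealized linked reads that report $2\lceil\log_2w\rceil+1$ random segments per molecule give error $\varepsilon$ for every graph. For deterministic graphs, a sufficiently accurate estimate yields an explicit PSG no larger than the true one. The exponent is optimal up to a constant factor for linked reads, and up to a factor $O(\log\log w)$ for reads that each reveal one window of segments.

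**Supplementary information:** Proofs follow the references.

## 1 INTRODUCTION

A read describes a small part of one transcript, whereas the biological object of interest is the joint distribution of all of a gene's alternative processing (AP) events. LeGault and Dewey (2013) connected the two by means of PSGs. Their methods take the graph as given, and they left open the task of determining the dependencies between AP events. This task faces three obstacles.

The first is shown in their Figure 1. If two events are separated by a stretch that is common to all isoforms and longer than a fragment, then their dependence is invisible.

The second is that dependencies can be invisible even without a common stretch. Consider the uniform distribution on isoforms with an even number of cassette exons, and the one on isoforms with an odd number. Both have PSGs of width two, and an observation that omits even one exon cannot tell them apart. Noisy versions of this example underlie the hardness results for learning probabilistic automata (Kearns *et al.*, 1994).

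The third is that identifiability does not bound the number of reads required. Standard finite-sample guarantees depend on a smallest singular value, and a sparse graph can make the relevant matrices singular for all weights.

We show that the second and third obstacles disappear, at quasi-polynomial cost, once the weights are slightly random. The Dirichlet prior in the model of LeGault and Dewey already supplies enough randomness, and the graph may be chosen adversarially. Only the first obstacle remains. Its effect on single-end reads is bounded by the frequency of the most common stretch, and logarithmically many linked reads per molecule remove it. For bounded width, the time and data required are polynomial.

The main idea is the following. Suppose that a signed mixture of vertices is invisible to local statistics. For typical weights, the mixture can be deformed so that it stays invisible when the weights move. Differentiating with respect to edge weights then doubles a number of independent vectors whenever the mixture survives a branching between inclusion and exclusion. Only $w$ dimensions are available, so the mixture can survive only about $\log_2w$ rounds of branching.

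### 1.1 Related work

Lacroix *et al.* (2008) and Hiller *et al.* (2009) studied identifiability for lists of isoforms. Ma *et al.* (2021) quantify over all paths of a splice graph, and Zheng *et al.* (2022) compute the ranges of abundances that remain undetermined. Tilgner *et al.* (2018) observed widespread coordination of splicing using linked reads.

A PSG is a position-dependent hidden Markov model (HMM) with an arbitrary pattern of forbidden transitions. Such models can be learned under distinguishability or singular value assumptions (Fanizza *et al.*, 2023; Mossel and Roch, 2006; Ron *et al.*, 1998). They can also be learned without such assumptions from conditional queries (Liu and Moitra, 2025), which sequencing does not provide.

The closest results concern stationary HMMs. Huang *et al.* (2016) proved that logarithmic windows identify a generic HMM, with a sample bound that depends on an uncontrolled singular value. Sharan *et al.* (2017) and Bhaskara *et al.* (2019) recover parameters in polynomial time when emissions are random or smoothed, but require sparse, well-conditioned transitions. We place no condition on the transition structure. Our weights are not tied across positions, so their theorems are not special cases of ours.

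We use smoothed analysis in the sense of Spielman and Teng (2004). The logarithmic order of our statistics is analogous to rank concentration for algebraic branching programs (Agrawal *et al.*, 2013; Forbes *et al.*, 2014), which concerns exact rank. Our proofs also borrow strong anticoncentration (Kane, 2012), mistake trees (Littlestone, 1988), and the idea of controlling error growth with one linear program over a whole prefix (Golowich *et al.*, 2025).

### 1.2 Probabilistic splice graphs with smooth weights

Divide a gene into $n$ segments, called *sites*, in genomic order. An isoform is a string $x\in\{0,1\}^n$ that records which segments are included.

We use PSGs in layered form. The vertices lie in levels $V_0,\dots,V_n$, where $V_0$ and $V_n$ contain only the start and end vertex. The edges of site $j$ run from $V_{j-1}$ to $V_j$ and are labeled 0 or 1, with at most one edge of each label between two vertices. Every vertex lies on a start-to-end path. The edge weights $\alpha_e>0$ sum to one over the out-edges of each vertex. We write $P$ for the distribution of the random path and its labels. The *width* is $\max_j|V_j|$.

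A vertex-labeled PSG whose paths follow genomic order can be put in this form. Subdivide its vertices into single segments, and take as the state at level $j$ the last vertex visited up to site $j$. The width is at most the original number of vertices. By stick-breaking, a Dirichlet prior remains a Dirichlet prior, and the sum of its parameters grows by a factor of at most $n$.

Random weights are **$\Lambda$-smooth**, for $\Lambda\ge1$, if there are random numbers $\theta_e>0$ such that:

- the probability of each path is proportional to the product of its $\theta_e$;
- given all the other $\theta$'s, each $\log\theta_e$ has a density bounded by $\Lambda$.

For example, take any fixed weights, multiply them by independent factors $e^{\xi}$ with $\xi$ uniform on $[-\sigma,\sigma]$, and renormalize the path probabilities. For $\sigma\le1$ the result is $(1/\sigma)$-smooth.

**PROPOSITION 1.** *Weights drawn from independent Dirichlet priors with pseudocounts $\beta_e\ge0$ are $\Lambda$-smooth for $\Lambda=\sum_e(\beta_e+1)$.*

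## 2 METHODS

We define the local statistics, explain how reads provide them, state a stable form of identifiability, and then give the estimator.

### 2.1 Notation and derived quantities

The estimator is given $n$, a bound $w\ge2$ on the width, $\Lambda$, an accuracy $0<\varepsilon\le1/2$ and an integer $1\le\ell\le n$. Put
$$k=\lceil\log_2w\rceil,\qquad N=\lceil nw\Lambda/\varepsilon\rceil,\qquad \delta=N^{-Ck},$$
where the absolute constant $C$ is a sufficiently large multiple of 3. Total variation distance is denoted by TV.

A *pattern* assigns labels to a set of sites, and its *order* is the size of that set. We identify a pattern with the event that it occurs. Let $\mathcal F_j$ be the set of patterns of order at most $k$ on the sites in $(j,j+\ell]$. Let $\mathcal F_j^-$ be the corresponding set for $(j-\ell,j]$. Both contain the empty pattern $\emptyset$.

For $\pi\in\mathcal F_j^-$, $u\in V_j$ and $\rho\in\mathcal F_j$, define
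$$A_j(\pi,u)=P(\pi,u),\qquad M_j(u,\rho)=P(\rho\mid u).$$
Let $B_j(a)$ be the matrix of weights of the edges of site $j$ with label $a$. Set
$$H_j=A_jM_j,\qquad T_j(a)=A_{j-1}B_j(a)M_j.$$
By the Markov property, each entry of $H_j$ and $T_j(a)$ is the frequency of a pattern of order at most $2k+1$ lying within $2\ell+1$ consecutive sites. We call these entries the *local statistics*. They can be estimated without knowing the graph.

### 2.2 Read models

*Single-end reads.* We use the error-free model of LeGault and Dewey, with reads aligned to the gene. Each pair of an isoform $x$ and a start position has probability $P(x)/\bar L$, where $\bar L$ is the mean transcript length. Reads may run into the poly(A) tail. We assume that all isoforms begin with a common segment preceding site 1, and that reads are longer than any run of at most $2\ell+1$ consecutive segments.

For each site $i$, every isoform has exactly one last base before segment $i$. A read starting at that base is recognized from its alignment, and it reveals the window of $2\ell+1$ sites starting at $i$. Thus each read is, with probability $1/\bar L$, an unbiased sample of this window.

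*Linked reads.* Each molecule is drawn from $P$ and reveals its labels at a uniformly random set of $\min(n,2k+1)$ sites. For this model we take $\ell=n$.

By Hoeffding's inequality, $\bar LN^{O(k)}$ single-end reads or $N^{O(k)}$ molecules estimate all local statistics to within $\delta$, with probability at least $1-\varepsilon$.

### 2.3 Stable identifiability

For a string $y$ on consecutive sites starting at $j+1$, let $F_j(y)$ be the column vector $(P(y\mid u))_{u\in V_j}$. The next result says that, with few exceptions, these vectors are close to bounded combinations of the columns of $M_j$.

**PROPOSITION 2.** *For any graph of width at most $w$ with $\Lambda$-smooth weights, the following holds with probability at least $1-\varepsilon$. For each $j$ there is a set $\mathcal E_j$ of at most $60w$ strings of length $\ell$. Call $y$ regular if its length is at most $\ell$ or its first $\ell$ labels do not form a string of $\mathcal E_j$. Every regular $y$ has a vector $\phi$ and a number $b_j(y)$ such that*
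$$\|\phi\|_1\le b_j(y),\qquad \|F_j(y)-M_j\phi\|_\infty\le\delta\, b_j(y).$$
*The sum of $b_j(y)$ over regular strings of any fixed length is at most $\delta^{-1/4}$. The same statements hold simultaneously for the gene read in reverse.*

### 2.4 Frequency estimation using linear programming

Let $\hat H_j$ and $\hat T_j(a)$ be the estimated statistics. We define a distribution $Q$ through its conditional probabilities. Given a prefix $x_{\le t}$, seek numbers $1=p_0\ge p_1\ge\dots\ge p_t\ge0$ and row vectors $\psi_j$ indexed by $\mathcal F_j^-$, with $\psi_0=1$, such that for $1\le j\le t$,
$$
\begin{aligned}
\|\psi_j\|_1&\le\delta^{-1/3}p_j,\\
\|\psi_j\hat H_j-\psi_{j-1}\hat T_j(x_j)\|_\infty&\le4\delta^{2/3}p_{j-1},\\
|(\psi_j\hat H_j)_\emptyset-p_j|&\le2\delta^{2/3}p_j.
\end{aligned}\tag{1}
$$
Solve (1) with any fixed deterministic polynomial-time solver. Let $Q(1\mid x_{\le t})$ be $(\psi_t\hat H_t)_{\{x_{t+1}=1\}}/p_t$, clipped to $[0,1]$. If (1) is infeasible or $p_t=0$, use $1/2$. Sampling from $Q$, or evaluating the frequency of an isoform, takes time $N^{O(k)}$.

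## 3 RESULTS

### 3.1 Accuracy of full-length frequencies

Let $f_\ell$ be the largest frequency of a string on $\ell$ consecutive sites. Put $\tau_\ell=120nwf_\ell$ for $\ell<n$, and $\tau_n=0$.

**THEOREM 1.** *Fix any graph of width at most $w$ with $\Lambda$-smooth weights. With probability at least $1-\varepsilon$ over the weights, every set of estimates within $\delta$ of the local statistics gives*
$$\mathrm{TV}(P,Q)\le\varepsilon+\tau_\ell .$$
*Hence, in the models of Section 2.2 and with probability at least $1-2\varepsilon$:*

1. *$\bar LN^{O(\log w)}$ single-end reads give error at most $\varepsilon+120nwf_\ell$.*
2. *$N^{O(\log w)}$ molecules with linked reads give error at most $\varepsilon$.*

If $f_\ell$ decays exponentially in $\ell$, then reads spanning $O(\log(nw/\varepsilon))$ sites determine the joint distribution of all $n$ sites to within $2\varepsilon$. No decay of correlations is assumed, and the first and last events may be perfectly dependent.

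### 3.2 Recovering a graph

Suppose that the conditional distribution of $x_{>j}$ given $x_{\le j}$ takes at most $w_j\le w$ different values. This holds with $w_j=|V_j|$ if the graph is *deterministic*, meaning that the out-edges of each vertex have different labels. It also holds for any gene with at most $w$ isoforms.

**THEOREM 2.** *Under this assumption, suppose that $\mathrm{TV}(P,Q)\le(\varepsilon/nw)^{C'}$ for a suitable absolute constant $C'$. A randomized polynomial-time algorithm with access to the conditional probabilities of $Q$ outputs, with probability at least $1-\varepsilon$, a PSG that has at most $w_j$ vertices at level $j$ and is within $\varepsilon$ of $P$.*

Theorem 1, run at higher accuracy, supplies such a $Q$ within the same resource bounds. It does so always for linked reads, and for single-end reads when $\tau_\ell\le\frac12(\varepsilon/nw)^{C'}$.

### 3.3 Lower bounds

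The examples in the Introduction show that neither the randomness of the weights nor an error term for common stretches can be dropped. The remaining requirements are also necessary, or nearly so.

**THEOREM 3.** *Let $w=2^k\ge2$.*

*(a) For $n\ge2k+1$ there is a PSG of width $w$ with a Dirichlet prior and $\Lambda\le2nw^2$ that has the following properties. Given the exact frequencies of all patterns of order at most $2k$, no estimator achieves error $1/(200w^2)$ with probability above $0.3$. Given linked reads of $2k+1$ sites from fewer than $\frac1{10}\binom n{2k+1}$ molecules, none does so with probability above $0.4$.*

*(b) As $w\to\infty$, there is a family of PSGs of width $w$ with Dirichlet priors, $n=O(\log w)$, $\Lambda=w^{O(1)}$ and $\ell=3k$, for which $\tau_\ell=o(1)$ with high probability. Achieving error $1/10$ with constant probability throughout this family requires $w^{\Omega(\log w/\log\log w)}$ samples of windows of $2\ell+1$ sites.*

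Thus $2k+1$ linked sites is exactly the threshold when $w$ is a power of two. For $n\ge w^2$, the bound in (a) is $N^{\Omega(\log w)}$. In (b), Theorem 1 uses $w^{O(\log w)}$ samples.

## 4 DISCUSSION

For smooth weights, the dependencies between AP events need not be specified in advance. A dependency that leaves no trace in the local statistics can cross a window only along $O(w)$ particular splicing patterns. Single-end reads therefore suffice when every such pattern is rare, and linked reads suffice in general.

These results are theoretical. The constant $C$ is large, and we have not modeled sequencing errors or bias, apart from allowing arbitrary errors of size $\delta$ in the statistics. The single-end bound is uninformative for genes with a dominant isoform or a long constitutive stretch. Theorem 2 recovers a graph with nearly the correct distribution, which need not be the generating graph. Without its assumption, we obtain a sampler and an evaluator, and we leave open the efficient construction of an explicit PSG.

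## SUPPLEMENTARY MATERIAL

Let $d\le2nw^2$ be the number of edges, and let $\Delta=3nw$. Let $h_u(\theta)$ be the sum of $\prod\theta_e$ over paths from $u$ to the end vertex. In S2–S5, the constants hidden in $O(\cdot)$ are absolute and do not depend on $C$.

We use two classical inequalities for real polynomials.

- **A. A. Markov.** If $q$ has degree at most $\Delta$, then $\sup_{[-1,1]}|q'|\le\Delta^2\sup_{[-1,1]}|q|$.
- **Brudnyi and Ganzburg (1973).** If $q$ has degree at most $m$ and $E$ is a measurable subset of a convex body $K\subset\mathbb R^d$, then $\sup_K|q|\le(4d\,\mathrm{vol}K/\mathrm{vol}E)^m\sup_E|q|$.

### S1 Proof of Proposition 1

Take independent $\gamma_e\sim\mathrm{Gamma}(\beta_e+1)$. Let $\Gamma_v$ be their sum over the out-edges of $v$, with $\Gamma_v=1$ at the end vertex. Then $\alpha_e=\gamma_e/\Gamma_{\mathrm{tail}(e)}$ has the Dirichlet prior.

Put $\theta_e=\gamma_e/\Gamma_{\mathrm{head}(e)}$. Path probabilities are proportional to $\prod\theta_e$. Backward induction gives $\Gamma_v=h_v(\theta)$, so $\gamma_e=\theta_eh_{\mathrm{head}(e)}(\theta)$.

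The bijection from $\log\theta$ to $\log\gamma$ has a unitriangular Jacobian. Hence $\log\theta$ has density proportional to $\prod_f\gamma_f^{\beta_f+1}e^{-\gamma_f}$. Each $\gamma_f$ is multilinear in $\theta$ with nonnegative coefficients, so $0\le\partial\log\gamma_f/\partial\log\theta_e\le1$. The conditional density $g$ of $\log\theta_e$ therefore satisfies $(\log g)'\le\Lambda$. For every $s$,
$$1\ge\int_{-\infty}^s g(s)e^{-\Lambda(s-t)}\,dt=g(s)/\Lambda.\qquad\square$$

### S2 Deforming an invisible mixture

Write $\theta(1+z)$ for the vector with entries $\theta_e(1+z_e)$.

**LEMMA 1.** *Let $q$ be a vector-valued polynomial of degree at most $\Delta$. With probability at least $1-64d^3\Lambda\Delta^2r$, we have $\|q(\theta(1+z))\|_2\le2\|q(\theta)\|_2$ for all $z\in[-r,r]^d$.*

*Proof.* Put $D=1/(8d^2r)$. We may assume that $D\ge2\Delta$, since otherwise the claim is vacuous. Let $\vartheta_e=\theta_e\,\partial/\partial\theta_e$.

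First let $p$ be a scalar polynomial of degree at most $\Delta$, and fix all variables except $\theta_e$. If $|\vartheta_ep|>D|p|$, then some complex root $\xi$ satisfies $|\theta_e-\xi|<\theta_e\Delta/D$. This places $\log\theta_e$ within $2\Delta/D$ of $\log|\xi|$, which has probability at most $4\Lambda\Delta^2/D$.

Next, if $\|a\|_2>\|b\|_2$ and $g$ is a standard Gaussian vector, then $|\langle g,a\rangle|>|\langle g,b\rangle|$ with probability at least $1/2$. Indeed, $\langle g,a+b\rangle$ and $\langle g,a-b\rangle$ are positively correlated. So a vector-valued $p$ has $\|\vartheta_ep\|_2>D\|p\|_2$ with probability at most $8\Lambda\Delta^2/D$.

Apply this to the vector of coefficients of $\tilde q(y)=q(\theta(1+\rho y))$, where $\rho=2dr=1/(4dD)$. Write $\|\cdot\|$ for the Euclidean norm of coefficients in $y$. With the stated probability, $\|\vartheta_e\tilde q\|\le D\|\tilde q\|$ for all $e$. Since
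$$\rho\,\vartheta_e\tilde q=(1+\rho y_e)\,\partial\tilde q/\partial y_e ,$$
we obtain $\|\partial\tilde q/\partial y_e\|\le\rho D\|\tilde q\|/(1-\rho)\le\|\tilde q\|/(2d)$.

The nonconstant part of $\tilde q$ thus has norm at most $\|\tilde q\|/2$, so $\|\tilde q\|^2\le\frac43\|q(\theta)\|_2^2$. For $\|y\|_\infty\le1/(2d)$, the Cauchy–Schwarz inequality gives
$$\|\tilde q(y)\|_2^2\le\|\tilde q\|^2\prod_e(1-y_e^2)^{-1}\le\tfrac43\|\tilde q\|^2.\qquad\square$$

Until the end of S4, fix $j$ and consider only patterns on sites in $(j,j+\ell]$. The *end* of a pattern is its last site, or $j$ if it is empty. A *word* is a pattern that specifies every site from $j+1$ to its end. Let $\mathcal W_j$ be the set of words. For $\mathcal F\in\{\mathcal F_j,\mathcal W_j\}$ and a row vector $c\in\mathbb R^{V_j}$, put
$$\|c\|_{\mathcal F}^2=\sum_{\pi\in\mathcal F}\Big(\sum_uc_uP(\pi\mid u)\Big)^2+\delta^2\|c\|_2^2 .$$

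Let $\mu_z(E\mid u)$ be the total weight of the paths from $u$ to the end vertex that satisfy $E$, when edge $e$ has the unnormalized weight $\alpha_e(1+z_e)$. Fix
$$r=\varepsilon/\big(256(n+1)wd^3\Lambda\Delta^2\big)\ge N^{-O(1)}.$$
For $z\in[-r,r]^d$, every path weight changes by a factor between $1/2$ and $2$.

**LEMMA 2.** *With probability at least $1-\varepsilon$, the following holds for all $j$, both families $\mathcal F$ and both directions of reading. If $\|c\|_{\mathcal F}\le1$, there is a polynomial vector $c(z)$ of degree at most $2nw$, with $c(0)=c$, such that on $[-r,r]^d$,*
$$\Big|\sum_uc_u(z)\mu_z(\pi\mid u)\Big|\le2\quad(\pi\in\mathcal F),\qquad \|c(z)\|_\infty\le4/\delta.$$

*Proof.* Form a matrix $Y(\theta)$ with rows indexed by $V_j$. For $\pi\in\mathcal F$, its $(u,\pi)$ entry is the sum of $\prod\theta_e$ over paths from $u$ to the end vertex that satisfy $\pi$. Append the columns of $\delta\,\mathrm{diag}(h_u(\theta))$. The rows are linearly independent for all positive $\theta$.

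Let $g_i(\theta)$ be the last row of the adjugate of the leading $i\times i$ block of $YY^{\mathsf T}$, padded with zeros. For every positive $\theta$, the $g_i$ form a basis and the vectors $g_iY$ are mutually orthogonal. Both $g_i$ and $g_iY$ are polynomials of degree at most $2nw$.

Apply Lemma 1 to each $g_iY$. Reversing the graph leaves $\theta$ and the path distribution unchanged, so the lemma applies in both directions. There are at most $4(n+1)w$ applications, with total failure probability at most $\varepsilon$.

Now fix $\theta$ and let $h=\mathrm{diag}(h_u(\theta))$. Write $c=\sum_ia_ig_i(\theta)h$, and define $c(z)=\sum_ia_ig_i(\theta(1+z))h$. The vector $\sum_ia_i(g_iY)(\theta(1+z))$ has the entries $\sum_uc_u(z)\mu_z(\pi\mid u)$ and $\delta c_u(z)\mu_z(\emptyset\mid u)$. Its norm at $z=0$ is $\|c\|_{\mathcal F}\le1$. By orthogonality, its norm is at most 2 throughout the cube. Both bounds follow, since $\mu_z(\emptyset\mid u)\ge1/2$. $\square$

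In S3–S5 we assume that the event of Lemma 2 holds. No further randomness of the weights is used.

### S3 An invisible mixture cannot survive many branchings

For a pattern $\pi$ with end $t$, define its *surviving mass*
$$|\pi|_c=\sum_{v\in V_t}\Big|\sum_uc_uP(\pi,v\mid u)\Big|.$$
Call $\pi$ *heavy* if $|\pi|_c>\delta^{-1/10}$. A *pattern tree* has root $\emptyset$. Each internal node selects a site beyond its end and has one or two children, obtained by assigning labels to that site.

**LEMMA 3.** *Let $\|c\|_{\mathcal F}\le1$. A pattern tree whose leaves are all heavy and belong to $\mathcal F$ cannot (a) be complete binary of depth $k$, or (b) have $R=30w$ leaves.*

*Proof.* Suppose that such a tree exists. In either case it has at most $R$ leaves and $R(n+1)$ nodes.

Take $c(z)$ from Lemma 2 and put $\nu_z(E)=\sum_uc_u(z)\mu_z(E\mid u)$. For a vertex $v$ at the end level of $\pi$, let $\nu_z(\pi;v)$ be the analogous signed weight of the paths from $V_j$ to $v$ that satisfy $\pi$. These are polynomials of degree at most $\Delta$. On $[-r,r]^d$, both $\sum_v|\nu_z(\pi;v)|$ and the total absolute mass of $\nu_z$ are at most $S=8w/\delta$.

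*Step 1: choosing a nearby point.* Let $m=210k$ and $r'=r\delta^{1/m}/\Delta^2$. Draw $z$ uniformly from $[-r',r']^d$.

For each leaf $\lambda$, choose $v$ such that $q(z)=\nu_z(\lambda;v)$ has $|q(0)|>\delta^{-1/10}/w$. Apply A. A. Markov's inequality $m$ times along lines through the origin. On the smaller cube, $q$ then differs from its Taylor polynomial of degree $m-1$ by at most $S(\Delta^2r'/r)^m=8w$. By the Brudnyi–Ganzburg inequality, that Taylor polynomial has absolute value at least $\frac12(16dR)^{-m}|q(0)|$, except with probability $1/(4R)$. Hence, for large $C$ and with probability at least $3/4$,
$$\sigma:=\tfrac12\min_\lambda\sum_v|\nu_z(\lambda;v)|\ \ge\ N^{-O(k)}\delta^{-1/10}.\tag{2}$$

Let $\partial_e=(1+z_e)\,\partial/\partial z_e$. For a polynomial $q$ of degree at most $\Delta$, the inequality $|\partial_eq|>D|q|$ forces $z_e$ to lie within $2\Delta/D$ of a root in that variable. This has probability at most $2\Delta^2/(Dr')$. By a union bound, for some $D\le N^{O(1)}\delta^{-1/m}$ there is a point $z$ that satisfies (2) and
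$$|\partial_e\nu_z(\pi;v)|\le D|\nu_z(\pi;v)|,\qquad |\partial_e\nu_z(\lambda)|\le D|\nu_z(\lambda)|\le2D\tag{3}$$
for all nodes $\pi$, vertices $v$, leaves $\lambda$ and edges $e$. Fix this $z$. Put $\kappa=2w^2D$ and $\kappa_*=7k\kappa^{7k}$, so that $\kappa_*\le N^{O(k)}\delta^{-1/30}$.

*Step 2: moving a vector toward the root.* We work with vectors indexed by the leaves. Let $U$ be the unit ball of the maximum norm. Write a leaf below a node $\pi$ as $\pi\rho$, where $\rho$ concerns later sites. Let $Z(\pi)$ be the set of vectors that vanish on leaves not below $\pi$ and otherwise have the form
$$\pi\rho\longmapsto\sum_vs_v\,\nu_z(\pi;v)\,\mu_z(\rho\mid v),\qquad |s_v|\le1 .$$
This set is convex and symmetric. If $\mathbf 1_\lambda$ is the coordinate vector of a leaf, then $\sigma\mathbf 1_\lambda\in Z(\lambda)$. The span of $Z(\emptyset)$ has dimension at most $w$.

Let $\pi'$ be a proper descendant of $\pi$, obtained from its own parent by assigning label $a$ to site $i$. Given $y\in Z(\pi')$ with coefficients $s_v$, define $y'$ to be zero on leaves not below $\pi$, and otherwise
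$$y'(\lambda)=\sum_es_{\mathrm{head}(e)}\,\nu_z(\lambda\cap e).$$
The sum is over the at most $w^2$ edges of site $i$ with label $a$, and $\lambda\cap e$ is the event that $\lambda$ occurs and $e$ is used.

We have $y'=y$ on all leaves below the parent of $\pi'$, because both vanish below a sibling of $\pi'$ and they agree by definition below $\pi'$. Also $\|y'\|_\infty\le S$.

For $\lambda=\pi\rho$, differentiate the identity $\nu_z(\lambda)=\sum_v\nu_z(\pi;v)\mu_z(\rho\mid v)$. Since $\partial_e\mu_z(\rho\mid v)=\mu_z(\rho\cap e\mid v)$, we find
$$\nu_z(\lambda\cap e)=\partial_e\nu_z(\lambda)-\sum_v\big(\partial_e\nu_z(\pi;v)\big)\mu_z(\rho\mid v).$$
Together with (3), this gives
$$y'\in\kappa\,(Z(\pi)+U).\tag{4}$$

*Step 3: case (a).* Take $\pi$ to be the parent of $\pi'$, so that $y'=y$. Applying (4) $k$ times shows that $\sigma\mathbf 1_\lambda\in\kappa^kZ(\emptyset)+k\kappa^kU$ for every leaf.

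In the definition of $Z(\emptyset)$, subtract one fixed coefficient $s_{u_0}$ from all the $s_u$. This changes the vector by $s_{u_0}(\nu_z(\lambda))_\lambda\in2U$. Thus $Z(\emptyset)\subset W+2U$ for a subspace $W$ of dimension at most $w-1<2^k$.

Choose $\xi\perp W$ with $\|\xi\|_1=1$, and a leaf with $|\xi_\lambda|\ge2^{-k}$. Taking inner products with $\xi$ gives
$$\sigma\le2^k(k+2)\kappa^k\le N^{O(k)}\delta^{-1/30}.$$
For large $C$ this contradicts (2).

*Step 4: case (b).* At each node with two children, call the child with fewer leaves *minor*, breaking ties arbitrarily. Order the leaves so that those below a minor child precede those below its sibling.

For a leaf $\lambda$, list the root, the minor nodes on its path, and $\lambda$ itself, without repetition. There are at most $\log_2R+1\le7k$ consecutive pairs $(\pi,\pi')$ in this list. For such a pair, $y'-y$ is supported on leaves that are below $\pi$ but not below the parent of $\pi'$. These leaves depart from the path through minor children, so they precede $\lambda$. The entries of $y'-y$ have size at most $S$.

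Iterating (4) along the list yields a vector $y_\lambda$ with the following properties:

- it equals $\sigma$ at $\lambda$ and vanishes on later leaves;
- $\|y_\lambda\|_\infty\le\kappa_*S$;
- $y_\lambda\in\mathrm{span}\,Z(\emptyset)+\kappa_*U$.

These vectors form a triangular $R\times R$ matrix with determinant $\sigma^R$. All its singular values are at most $R\kappa_*S$, and all but $w$ of them are at most $R\kappa_*$. Therefore
$$\sigma\le R\kappa_*S^{w/R}\le N^{O(k)}\delta^{-1/15},$$
which again contradicts (2) for large $C$. $\square$

### S4 Proof of Proposition 2

**LEMMA 4.** *If $\|c\|_{\mathcal F_j}\le1$, then the sum of $|cF_j(y)|$ over words of any fixed length at most $\ell$ is at most $K_1=(3n)^k\delta^{-1/10}$.*

*Proof.* For a pattern $\pi$, restrict the signed measure $\sum_uc_uP(\cdot\mid u)$ to $\pi$. Let $\omega_\pi$ be its marginal on the sites of the window beyond the end of $\pi$.

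Call a pattern of order $i\le k$ *full* if it can be extended, by assigning later sites as in a pattern tree, to a complete binary tree of depth $k-i$ with heavy leaves. By Lemma 3(a), $\emptyset$ is not full. We prove by downward induction that a pattern of order $i$ that is not full satisfies
$$\|\omega_\pi\|_1\le(3n)^{k-i}\delta^{-1/10}.$$

For $i=k$, this follows from $\|\omega_\pi\|_1\le|\pi|_c$. For $i<k$, each later site $t$ has a label $a_t$ such that $\pi_t=\pi\cap\{x_t=a_t\}$ is not full. Push $\omega_\pi$ forward by overwriting these sites with the labels $1-a_t$, one at a time from left to right. The step at site $t$ changes the measure by at most $2\|\omega_{\pi_t}\|_1$, because the earlier sites have already been overwritten. The final measure is a point mass of size $|\sum_uc_uP(\pi\mid u)|\le1$. Thus
$$\|\omega_\pi\|_1\le1+2\sum_t\|\omega_{\pi_t}\|_1,$$
which completes the induction. Take $\pi=\emptyset$ and marginalize to obtain the lemma. $\square$

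Choose a basis $c^1,c^2,\dots$ of $\mathbb R^{V_j}$ such that the vectors $c^i[M_j,\delta I]$ are orthonormal. By Lemma 4, $\|c^i\|_{\mathcal W_j}\le(\ell+1)K_1+1\le3nK_1$.

Put $K_2=3nwK_1\delta^{-1/10}$. Call a word $y$ *large* if $|y|_{c^i}>K_2$ for some $i$. Since $|y0|_c+|y1|_c\le|y|_c$, every prefix of a large word is large.

Suppose that there were $60w$ large words, none a prefix of another. Let $c=\sum_i\pm c^i$ with independent uniform signs. By the triangle inequality, each of these words has $|y|_c>K_2$ with probability at least $1/2$. So some choice of signs achieves this for $30w$ of them. Their prefix tree contradicts Lemma 3(b), applied to $c/(3nwK_1)$ and $\mathcal W_j$.

Hence there are fewer than $60w$ maximal large words. Let $\mathcal E_j$ consist of the large words of length $\ell$. There are at most $60w(n+1)$ large words, and so at most $250nw$ minimal words that are not large. Every regular string longer than $\ell$ begins with one of the latter. Using Lemma 4 for lengths at most $\ell$, we conclude that for each $i$ and each length,
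$$\sum_{y\ \text{regular}}|c^iF_j(y)|\le250nwK_2 .$$

Finally, set
$$\binom{\phi}{\phi'}=\sum_i\big(c^iF_j(y)\big)\big(c^i[M_j,\delta I]\big)^{\mathsf T},\qquad b_j(y)=(3n)^k\sum_i|c^iF_j(y)| .$$
Multiplying by each $c^i$ verifies that $F_j(y)=M_j\phi+\delta\phi'$. Since $|\mathcal F_j|\le(3n)^k$, both $\|\phi\|_1$ and $\|\phi'\|_\infty$ are at most $b_j(y)$. The sum of $b_j(y)$ over regular strings of one length is at most $N^{O(k)}\delta^{-1/5}\le\delta^{-1/4}$. The argument for the reversed graph is identical. $\square$

### S5 Proof of Theorem 1

Let $G_j=(P(x_{\le j},u))_{u\in V_j}$, a row vector, so that $G_j=G_{j-1}B_j(x_j)$. Apply the reversed form of Proposition 2 and multiply coordinate $u$ by $P(u)$. For every prefix that is regular when read backward, we obtain $\psi_j^*$ and $a_j(x_{\le j})$ such that
$$\|\psi_j^*\|_1\le a_j,\qquad\|G_j-\psi_j^*A_j\|_1\le\delta a_j.\tag{5}$$
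The sum of $a_j$ over these prefixes is at most $\delta^{-1/4}$.

Call an isoform $x$ with $P(x)>0$ *typical* if all its substrings are regular in both directions and, for $1\le j\le s\le n$,
$$a_j(x_{\le j})\le\delta^{-1/3}P(x_{\le j}),\qquad P(x_{<j})\,b_j(x_{j+1}\cdots x_s)\le\delta^{-1/3}P(x_{\le s}).\tag{6}$$

Regularity fails with probability at most $2n\cdot60w\,f_\ell$, and it never fails if $\ell=n$. Over regular strings, the left sides in (6) sum to at most $\delta^{-1/4}$ and $2\delta^{-1/4}$, respectively. So the prefixes violating either inequality have total probability at most $\delta^{1/12}$ or $2\delta^{1/12}$. Hence $x$ is atypical with probability at most $\tau_\ell+3n^2\delta^{1/12}$.

Fix a typical $x$ and $t<n$.

*Feasibility.* Take $p_j=P(x_{\le j})$ and $\psi_j=\psi_j^*$ for $j\ge1$. By (5) and (6), the vector $\psi_j\hat H_j$ is within $2\delta^{2/3}p_j$ of $G_jM_j$ in every entry. Likewise $\psi_{j-1}\hat T_j(x_j)$ is within $2\delta^{2/3}p_{j-1}$ of $G_jM_j$. Since $(G_jM_j)_\emptyset=p_j$, the system (1) is feasible.

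*Accuracy of any solution.* Given a solution of (1), put $g_j=\psi_jA_j$ and $e_j=g_j-g_{j-1}B_j(x_j)$. The constraints imply
$$\|e_jM_j\|_\infty\le6\delta^{2/3}p_{j-1},\qquad\|e_j\|_1\le2\delta^{-1/3}p_{j-1}.$$
By Proposition 2, $|e_jF_j(y)|\le8\delta^{2/3}p_{j-1}b_j(y)$ for every regular $y$.

Let $s\le t$, and suppose inductively that $p_j\le2P(x_{\le j})$ for $j<s$. For $s'\in\{s,s+1\}$, telescoping and (6) give
$$\big|g_sF_s(x_{s+1}\cdots x_{s'})-P(x_{\le s'})\big|=\Big|\sum_{j=1}^se_jF_j(x_{j+1}\cdots x_{s'})\Big|\le16n\delta^{1/3}P(x_{\le s'}).\tag{7}$$
The first and third constraints give $|g_sF_s(\emptyset)-p_s|\le3\delta^{2/3}p_s$. Hence $p_s=(1+O(n\delta^{1/3}))P(x_{\le s})$, which continues the induction.

Now take $s=t$. Since $F_t(0)+F_t(1)=F_t(\emptyset)$, the two cases of (7) show that $g_tF_t(1)$ is within $32n\delta^{1/3}P(x_{\le t})$ of $P(x_{\le t}1)$, whichever value $x_{t+1}$ takes. Replacing $H_t$ by $\hat H_t$ adds at most $\delta^{2/3}p_t$. Therefore
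$$|Q(1\mid x_{\le t})-P(1\mid x_{\le t})|=O(n\delta^{1/3})$$
at every proper prefix of every typical isoform. Coupling $P$ and $Q$ one site at a time yields
$$\mathrm{TV}(P,Q)\le\tau_\ell+3n^2\delta^{1/12}+O(n^2\delta^{1/3})\le\tau_\ell+\varepsilon .$$
The statements about reads follow from Section 2.2. $\square$

### S6 Proof of Theorem 2

Let $\zeta=\varepsilon^2/(1000n)$ and $m=\lceil w/\zeta\rceil$. Choose $C'$ so that $\mathrm{TV}(P,Q)\le\zeta^2/m$.

Write $P_x$ and $Q_x$ for the distributions of the suffix given a prefix $x$. Call $x$ *good* if $P(x)>0$ and $\mathrm{TV}(P_x,Q_x)\le\zeta$. At each level, the $Q$-average of $\mathrm{TV}(P_x,Q_x)$, taken as 1 when $P(x)=0$, is at most $2\,\mathrm{TV}(P,Q)$. So the prefixes that are not good have $Q$-probability at most $2\zeta/m$.

We estimate distances by sampling, using
$$\mathrm{TV}(Q_x,Q_{x'})=\mathbb E_{y\sim Q_x}\big(1-Q_{x'}(y)/Q_x(y)\big)_+.$$
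Use $O((n+\log(1/\varepsilon))/\zeta^2)$ draws and one fixed random seed. By a union bound, with probability at least $1-\varepsilon/4$ the estimates for all pairs of prefixes are accurate to within $\zeta$.

*Vertices.* At each level $j$, draw $m$ prefixes from $Q$. Scan them, keeping one as a *center* if its estimated distance to every earlier center exceeds $3\zeta$. With probability at least $1-\varepsilon/4$, all drawn prefixes are good. Distinct centers then have distinct $P_x$, so there are at most $w_j$ centers.

Assign each prefix $x$ to the center $s_j(x)$ at the smallest estimated distance. Let $\eta_j$ be the $Q$-average of $\mathrm{TV}(Q_x,Q_{s_j(x)})$.

This distance is at most $8\zeta$ if $x$ is good and some good drawn prefix has the same $P_x$. The good prefixes fall into at most $w$ classes according to $P_x$, and the classes missed by the draws have expected total probability at most $w/m\le\zeta$. Thus $\mathbb E\eta_j\le11\zeta$. With probability at least $1-\varepsilon/4$, we have $\sum_{j=1}^n\eta_j\le\varepsilon/20$.

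*Edges.* Let $P'$ be the PSG on the centers in which the edge from $s$ to $s'$ with label $a$ has weight $Q(x_j=a,\ s_j=s'\mid s_{j-1}=s)$. Its vertex at level $j$ has the distribution of $s_j$ under $Q$.

Define $Q^j$ by running $P'$ for $j$ steps and then drawing the suffix from $Q$, conditioned on the center reached. Then $Q^0=Q$ and $Q^n=P'$. The distributions $Q^{j-1}$ and $Q^j$ differ only in whether the suffix is conditioned on $(s,a,s')$ or on $s'$ alone. In both cases its distribution is a mixture of the $Q_x$ with $s_j(x)=s'$, at average distance at most $\eta_j$ from $Q_{s'}$. Hence
$$\mathrm{TV}(P',Q)\le2\sum_j\eta_j\le\varepsilon/10.$$

Finally, sample from $Q$ to estimate the probability of each triple $(s,a,s')$ to within $\varepsilon/(4nw^2)$, with failure probability at most $\varepsilon/4$. Normalize the counts at each vertex, and delete unused edges and vertices. By a site-by-site coupling, this changes $P'$ by at most the sum of the estimation errors, which is at most $\varepsilon/2$. The total error is less than $\varepsilon$. $\square$

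### S7 Proof of Theorem 3

*(a)* Let the vertices at levels $0,\dots,k$ record the prefix so far. Let those at levels $k+1,\dots,2k+1$ record the labels still to come up to site $2k+1$. Make all later sites constitutive. The width is $w$, and each of the $J=2w^2$ isoforms has its own edge at site $k+1$.

Give each edge of the first $k+1$ sites a Dirichlet parameter equal to the number of isoforms that use it, and give every other edge parameter 1. Then $P$ is uniform on the simplex of distributions on $J$ isoforms, and $\Lambda\le nJ$.

Given all frequencies of order at most $2k$, the distribution $P$ is uniform on a line segment parallel to the parity vector $((-1)^{x_1+\dots+x_{2k+1}})_x$. With probability at least $0.9$, all coordinates of $P$ exceed $1/(10J^2)$. The segment then has TV length at least $1/(10J)$. A ball of radius $1/(100J)=1/(200w^2)$ covers at most one fifth of such a segment, so the success probability is at most $0.3$.

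A molecule can be simulated from these frequencies unless its revealed sites are exactly the first $2k+1$. Among fewer than $\frac1{10}\binom n{2k+1}$ molecules, such a molecule occurs with probability at most $0.1$.

*(b)* We use a counting argument in the spirit of Sharan *et al.* (2017). The first $k$ sites select a state $u\in\{0,1\}^k$. At each of the next $s=2\ell+1$ sites, the state is retained and both labels are allowed. The last site has label $g(u)$, where the function $g:\{0,1\}^k\to\{0,1\}$ indexes the family.

Give all edges before the last site pseudocount $w^5$. By Chebyshev's inequality, with probability $1-o(1)$ all their weights are within $1/(2w)$ of $1/2$. Then $f_\ell=O(w^{-3})$ and $\tau_\ell=o(1)$. Fix such weights, reveal them to the estimator, and draw $g$ uniformly.

A window containing the last site contains none of the first $k$. So the distribution of a sample depends on $g$ only through the Fourier coefficients
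$$\gamma_I=\sum_uP(u)(-1)^{g(u)}\prod_{i\in I}\mathbb E\big[(-1)^{x_i}\mid u\big],$$
where $I$ ranges over subsets of the $s$ middle sites. We have $|\gamma_I|\le w^{-|I|}$.

Let $t=\lfloor k/(2\log_2(s+1))\rfloor$. At most $(s+1)^t\le\sqrt w$ sets have $|I|\le t$. Rounding their coefficients to multiples of $w^{-t-1}$ divides the functions $g$ into $2^{o(w)}$ classes. For large $w$, the sample distributions of two functions in one class differ in TV by at most
$$\sqrt w\,w^{-t-1}+2\sum_{i>t}(s/w)^i\le w^{-t}.$$
With $o(w^t)$ samples, the estimator's output is therefore within $o(1)$ in distribution of one that depends only on the class of $g$.

The isoform distributions for $g$ and $g'$ are at distance $P(g(u)\ne g'(u))$, which is $(1+o(1))$ times their relative Hamming distance. So the functions within $1/10$ of any one output lie in a Hamming ball of radius $(1/5+o(1))w$. This ball contains a $2^{-\Omega(w)}$ fraction of all functions. The success probability is at most $2^{o(w)-\Omega(w)}+o(1)=o(1)$. Since $t=\Omega(\log w/\log\log w)$, the claim follows. $\square$
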